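# The Price of a Pervasive Stable Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

An algorithm that learns the optimal stable matching from noisy rewards can stop once the preferences it has established admit a pervasive stable matching. It then learns a certificate along with the matching. We ask what this certificate costs, by comparing the instance-optimal sample complexities of the two tasks at high confidence. Suppose that rewards are Gaussian, the smaller side of the market has $n$ agents, and $b$ pairs can be sampled per round. We show that the worst-case ratio has order
$$b+\min\{b,\log n\}\log n,$$
up to a factor $O(\log\log n)$ in the second term. This slack comes only from the published bounds on the integrality gap of feedback arc set. When whole matchings are sampled, the ratio is $\Theta(n)$. The main tool is a theorem that rounds a fractional feedback arc set for arbitrarily many cost functions at once.

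## 1 Introduction

A matching platform often has to learn the preferences of its participants by matching them and observing noisy rewards. In pure exploration, its goal is to find the optimal stable matching with high probability in few rounds.

Complete rankings are not needed for this. Athanasopoulos, George and Dimitrakakis [2026] collect pairwise comparisons until every completion of them has the same optimal stable matching, which is then called *pervasive*. They also prove an information-theoretic lower bound and leave open how to attain it.

Their approach solves a second problem along the way, because the final comparisons explain why the matching is optimal and anyone can check this explanation. With exact comparison queries, one cannot know the matching without holding such a certificate. With noisy rewards one can: the data may show that one of several certificates is true without showing which. We therefore ask: **how much harder is it to certify the optimal stable matching than to identify it?**

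### 1.1 Related work

Identification of the optimal stable matching was introduced by Athanasopoulos et al. [2025] and extended to two-sided uncertainty by Athanasopoulos et al. [2026], using the pervasive stable matchings of Rastegari et al. [2014]. Basu [2025] uses super stable matchings to certify stability alone. Pagare et al. [2025] sample one pair per round and study instance-optimal identification when the stable matching is unique. To our knowledge, the optimal costs of certification and identification have not been compared.

The closest combinatorial work is that of Bampis et al. [2024], on noiseless queries under one-sided uncertainty. They describe the two ways of ruling out a rotation edge that we use in Section 4. They also approximate the smallest certifying query set within $O(\log n\log\log n)$ through feedback arc sets. In their model every correct algorithm holds a certificate, so our question does not arise.

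Our characteristic times follow Garivier and Kaufmann [2016] and, for tasks with several correct answers, Degenne and Koolen [2019]. It is known from combinatorial pure exploration that pooling evidence can beat separate confidence intervals [Chen et al., 2017]. Our rounding theorem builds on the region growing of Seymour [1995], with doubly exponential levels as in Bringmann et al. [2025], and on the potential argument of Blackwell [1956].

### 1.2 Contributions

- **Whole matchings.** The price of certification is $\Theta(n)$. On some markets, every algorithm that ends with a valid profile exceeds the lower bound of Athanasopoulos et al. [2026] by a factor arbitrarily close to $n$, whatever its sampling rule. Conversely, one such algorithm is within $O(n)$ on every market.
- **Every capacity.** For $b$ pairs per round, we bound the price from both sides by the same expression in the integrality gap of feedback arc set, evaluated at polynomially related sizes.
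- **Sources of the price.** Certifying stability alone costs a factor of at most $12$. The factor $\min\{b,\log n\}$ disappears when the arms' rankings are known.
- **Simultaneous rounding.** We extend Seymour's bound to any number of cost functions, with an additive error that has no logarithmic factor.

Sections 2 and 3 give the background, the learning problem and the main theorem. Sections 4 and 5 present the upper and lower bounds. The remaining proofs are in the Appendix.

## 2 Background

There are $K$ players and $N$ arms, and $n=\min\{K,N\}\ge2$. An *instance* $\mu$ gives each agent $x$ distinct utilities $\mu_{x,y}$ for the agents $y$ on the other side. We write $y\succ_x y'$ if $\mu_{x,y}>\mu_{x,y'}$, and call the difference the *gap* of this comparison. All partners are acceptable, so being unmatched has utility $\mu_{x,\bot}=-\infty$.

A matching $m$ is *stable* if no pair $(p,a)$ has both $a\succ_p m(p)$ and $p\succ_a m(a)$. One stable matching, $m^\star_\mu$, is best for all players [Gale and Shapley, 1962], and all stable matchings match the same agents [Gusfield and Irving, 1989].

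### 2.1 Partial Preferences and Optimality

A *partial profile* $P$ assigns a partial order to each agent. An instance *refines* $P$ if it satisfies all comparisons in $P$.

**Definition 2.1** (Rastegari et al., 2014; Athanasopoulos et al., 2026). A matching is *pervasive* for $P$ if it is the optimal stable matching of every instance that refines $P$. The profile $P$ is *valid* for $\mu$ if $\mu$ refines it and it has a pervasive stable matching.

Given $m$, call $p$ a *suitor* of the arm $a$ if $a\succ_p m(p)$. Let $s(a)$ be the favourite suitor of $a$. If $s(a)$ exists and is matched, call $m(s(a))$ the *successor* of $a$. We use the classical rotation criterion [Gusfield and Irving, 1989] in the following form.

**Lemma 2.2.** A stable matching is optimal if and only if its successor map has no cycle.

### 2.2 Feedback Arc Sets

A *feedback arc set* of a digraph is a set of arcs that meets every directed cycle. Consider simple digraphs on at most $h$ vertices, with costs $c_e\ge0$ and lengths $z_e\ge0$ such that every cycle has length at least $1$. The *integrality gap* $\gamma(h)$ is the least number such that each of them has a feedback arc set of cost at most $\gamma(h)\sum_e c_ez_e$. It is known [Seymour, 1995; Even et al., 1998] that
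$$\Omega(\log h)\le\gamma(h)\le O(\log h\log\log h).\tag{1}$$
The lower bound comes from Eulerian orientations of bounded-degree expanders of logarithmic girth.

## 3 Learning Problem

Fix an integer capacity $1\le b\le n$. In each round the algorithm selects a matching with at most $b$ pairs. For each selected pair $(p,a)$ it observes independent rewards $\mathcal N(\mu_{p,a},1)$ and $\mathcal N(\mu_{a,p},1)$. The case $b=n$ is the protocol of Athanasopoulos et al. [2026], and $b=1$ is that of Pagare et al. [2025].

**Definition 3.1.** An algorithm is *$\delta$-PCOS* if, on every instance $\mu$, it stops and returns $m^\star_\mu$ with probability at least $1-\delta$. It is *$\delta$-certifying* if it instead returns a profile valid for $\mu$ with this probability. We write $\tau$ for its number of rounds.

An *allocation* $w$ gives each pair a weight $w_{p,a}=w_{a,p}\ge0$. Define its loads, total and duration by
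$$w(x)=\sum_y w_{x,y},\qquad |w|=\sum_{p,a}w_{p,a},\qquad \|w\|_b=\max\Big\{\max_x w(x),\ \frac{|w|}{b}\Big\}.$$
An integer allocation can be played in $\lceil\|w\|_b\rceil$ rounds and no fewer. To see this, apply Kőnig's edge-colouring theorem and equalize the colour classes along alternating paths.

Let $D_w(\mu,\lambda)=\frac12\sum_{x,y}w_{x,y}(\mu_{x,y}-\lambda_{x,y})^2$, where $x$ ranges over both sides. We say that $w$ *verifies* a statement at $\mu$ if $D_w(\mu,\lambda)\ge1$ for every instance $\lambda$ in which the statement is false. To verify a profile is to verify each of its comparisons.

The infimal cost of reversing a comparison $y\succ_x y'$ of gap $\Delta$ is
$$\frac{\Delta^2}{2\,(1/w_{x,y}+1/w_{x,y'})}.\tag{2}$$
Thus weight $4/\Delta^2$ on both pairs verifies the comparison, and verifying it requires $w(x)\ge8/\Delta^2$.

Define
$$T^{\rm id}_b(\mu)=\inf\{\|w\|_b: w\text{ verifies that the optimal stable matching is }m^\star_\mu\},$$
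$$T^{\rm cert}_b(\mu)=\inf\{\|w\|_b: w\text{ verifies some profile valid for }\mu\}.$$
For $b=n$, the first quantity is the constant $c_\star^{-1}$ in the lower bound of Athanasopoulos et al. [2026]. The next proposition adapts the results of Degenne and Koolen [2019] to our feedback.

**Proposition 3.2.** Every family of $\delta$-PCOS algorithms satisfies
$$\liminf_{\delta\to0}\frac{\mathbb E_\mu[\tau]}{\ln(1/\delta)}\ge T_b^{\rm id}(\mu),$$
and one family attains this limit at every $\mu$. The same holds for $\delta$-certifying algorithms and $T_b^{\rm cert}$.

We can therefore define the *price of certification* as
$$\Pi_b(K,N)=\sup_\mu\ T^{\rm cert}_b(\mu)\big/T^{\rm id}_b(\mu).$$

**Theorem 3.3 (Main result).** There are absolute constants $c,C>0$ such that, for all $K,N$ and $b$,
$$c\Big(b+\min\{b,\log n\}\,\gamma(n^{1/3})\Big)\ \le\ \Pi_b(K,N)\ \le\ C\Big(b+\min\{b,\log n\}\,\gamma(n^{2})\Big).$$
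Moreover, $n\le\Pi_n(K,N)\le O(n)$.

By (1), the price has the following orders. They hold up to $O(\log\log n)$ in general, and up to a constant once $b\ge\log^2n\log\log n$.

| Pairs per round | Price |
|---|---|
| $1\le b\le\log n$ | $b\log n$ |
| $\log n\le b\le\log^2n$ | $\log^2 n$ |
| $\log^2n\le b\le n$ | $b$ |

**Example 1.** Let $b\ge2$, and let $p_i$ and $a_i$ rank each other first for all $i\le n$. For $i\le b$, player $p_i$ ranks $a_{i+1}$ second at gap $\Delta$, with indices modulo $b$. Surplus agents on the larger side are ranked last, and all other gaps are at least a large number $\Lambda$.

By Lemma 2.2, reversing some of the $b$ close comparisons changes the optimal stable matching exactly when all of them are reversed. A valid profile must therefore contain one of them, so $T_b^{\rm cert}\ge8/\Delta^2$.

For identification, put $4/\Lambda^2$ on every pair, which verifies all other comparisons. Add $4/(b\Delta^2)$ on the $2b$ pairs $(p_i,a_i)$ and $(p_i,a_{i+1})$ with $i\le b$. Each reversal now costs at least $1/b$, so $T_b^{\rm id}\le8/(b\Delta^2)+o(1)$ as $\Lambda\to\infty$.

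Hence $\Pi_b\ge b$. This inequality is trivial for $b=1$.

## 4 Upper Bound

We convert an allocation that identifies the matching into one that verifies a valid profile.

### 4.1 Certifying Stability

**Lemma 4.1.** Suppose that $w$ verifies at $\mu$ that $m$ is stable. Then some allocation $\kappa_0$ with $\|\kappa_0\|_b\le12\|w\|_b$ verifies a profile in all of whose refinements $m$ is stable.

The growth of the price with $n$ is thus due entirely to optimality.

### 4.2 Certifying Optimality

There are two ways to show that $p\ne s(a)$. One can show that $p$ is not a suitor of $a$, or one can exhibit a *witness*, a suitor whom $a$ prefers to $p$. An identifying allocation may spread weak evidence over many arms, many witnesses and many gap scales. The next proposition arranges this evidence as a fractional feedback arc set.

**Proposition 4.2.** Suppose that $w$ verifies at $\mu$ that the optimal stable matching is $m$, and let $J=\lceil\log_2n\rceil$. There is a subdivision $G$ of a simple digraph on at most $n^2$ vertices, with a length $z_e\ge0$ and an allocation $\kappa_e$ on each arc, such that:

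1. Every cycle has length at least $1/4$.
2. If $F$ is a feedback arc set consisting of arcs of positive length, then $\kappa_0+\sum_{e\in F}\kappa_e$ verifies a valid profile.
3. The allocation $f=\sum_ez_e\kappa_e$ satisfies $|f|\le16|w|$ and $\max_xf(x)\le(12+4J)\max_xw(x)$.

### 4.3 Simultaneous Rounding

The duration of an allocation depends on its busiest agent, so the rounding must control all loads together.

**Theorem 4.3.** Let $G$ be a subdivision of a simple digraph on at most $h$ vertices, where $h\ge2$. Suppose that lengths $z_e\ge0$ give every cycle length at least $1$. Let $\kappa_e\in\mathbb R^d_{\ge0}$ be cost vectors and $f=\sum_ez_e\kappa_e$. Then some feedback arc set $F$, consisting of arcs of positive length, satisfies
$$\sum_{e\in F}\kappa_{e,i}\le C_0\big(\gamma(h)f_i+\|f\|_1\big)\qquad\text{for all }i\le d,$$
where $C_0$ is an absolute constant.

**Remark 4.4.** The additive term is necessary, as shown by a single long cycle whose arcs use distinct coordinates. Rounding the sum of the coordinates gives only $\gamma(h)\|f\|_1$, which would not yield the bound $\Pi_n=O(n)$.

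## 5 Lower Bound

Example 1 gives the term $b$. For the other term, we build a market in which one player is the only affordable witness for every arm. Identification uses the same samples of this player at $k$ gap scales, whereas a certificate must pay for every scale.

**Theorem 5.1.** Let $h\ge2$ and $1\le k\le b$ be integers with $1+h+3\cdot2^kh^2\le n$. Then $\Pi_b(K,N)\ge k\,\gamma(h)/24$.

This effect relies on uncertainty on the arms' side.

**Proposition 5.2.** If the instances are restricted to those with given rankings for the arms, the price is $O(b+\gamma(n^2))$.

At $b=\lceil\log n\rceil$, the price is therefore $\Omega(\log^2n)$ under two-sided uncertainty, and $O(\log n\log\log n)$ when the arms' rankings are known.

## 6 Conclusion

Stopping at a pervasive stable matching costs a factor $\Theta(n)$ in the worst case when whole matchings are sampled. At small capacities, the cost is governed by the integrality gap of feedback arc set. An algorithm that attains the identification lower bound must therefore sometimes stop before it can name any valid profile at the required confidence. Our results concern Gaussian rewards and the limit $\delta\to0$, and we make no claim about running time. The price at fixed confidence remains open.

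## References

- A. Athanasopoulos, A.-M. George, C. Dimitrakakis. Probably correct optimal stable matching for two-sided markets under uncertainty. arXiv:2501.03018, 2025.
- A. Athanasopoulos, A.-M. George, C. Dimitrakakis. Probably correct optimal stable matching under two-sided uncertainty. arXiv:2607.04824, 2026.
- E. Bampis, K. Dogeas, T. Erlebach, N. Megow, J. Schlöter, A. Trehan. Competitive query minimization for stable matching with one-sided uncertainty. APPROX, 2024.
- S. Basu. Competing bandits in matching markets via super stability. arXiv:2506.15926, 2025.
- D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.
- K. Bringmann, N. Fischer, B. Haeupler, R. Latypov. Near-optimal directed low-diameter decompositions. arXiv:2502.05687, 2025.
- L. Chen, A. Gupta, J. Li, M. Qiao, R. Wang. Nearly optimal sampling algorithms for combinatorial pure exploration. COLT, 2017.
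- R. Degenne, W. M. Koolen. Pure exploration with multiple correct answers. arXiv:1902.03475, 2019.
- G. Even, J. Naor, B. Schieber, M. Sudan. Approximating minimum feedback sets and multicuts in directed graphs. *Algorithmica*, 1998.
- D. Gale, L. S. Shapley. College admissions and the stability of marriage. *Amer. Math. Monthly*, 1962.
- A. Garivier, E. Kaufmann. Optimal best arm identification with fixed confidence. COLT, 2016.
- D. Gusfield, R. W. Irving. *The Stable Marriage Problem: Structure and Algorithms*. MIT Press, 1989.
- T. Pagare, A. Bandyopadhyay, S. Juneja. Optimal algorithms for bandit learning in matching markets. arXiv:2509.14466, 2025.
- B. Rastegari, A. Condon, N. Immorlica, R. Irving, K. Leyton-Brown. Reasoning about optimal stable matchings under partial information. EC, 2014.
- P. D. Seymour. Packing directed circuits fractionally. *Combinatorica*, 1995.

## Appendix Outline

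- **Appendix A** proves Lemma 2.2 and Proposition 3.2 by standard arguments.
- **Appendix B** proves the results of Section 4.
- **Appendix C** proves the results of Section 5.
- **Appendix D** combines them into Theorem 3.3.

Throughout, $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$.

## A Analysis of Sections 2 and 3

### A.1 Proof of Lemma 2.2

Suppose the successor map of $m$ has a cycle. Reassign each arm $a$ on it to $s(a)$. No player is worse off and some are better off. If $(q,a)$ blocks the new matching, then $q$ was a suitor of $a$ under $m$. If $a$ is off the cycle, the pair blocks $m$, which is impossible. If $a$ is on the cycle, it already holds its favourite suitor. So the new matching is stable, and $m$ is not optimal.

Conversely, suppose $m\ne m^\star$. Let $S$ be the set of arms whose partners differ in the two matchings. For $a\in S$, the player $m^\star(a)$ is a suitor of $a$, so $s(a)$ exists. If $m^\star(s(a))=m(s(a))$, then $(s(a),a)$ blocks $m^\star$. Hence $s(a)$ changes partner, so it is matched and $m(s(a))\in S$. The successor map sends $S$ into itself and therefore has a cycle. ∎

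### A.2 Proof of Proposition 3.2

We treat both tasks together. Identify each of the finitely many answers with the set $R$ of instances for which it is correct. Let $T$ be the corresponding characteristic time at $\mu$, and let $\ell=\ln(1/\delta)$.

**Lower bound.** Fix $T'<T$. Choose a finite set $W$ of allocations of duration less than $T$ such that every allocation of duration at most $T'$ lies coordinatewise below a member of $W$. For each $w\in W$ and each answer $R$, some instance $\lambda\notin R$ has $D_w(\mu,\lambda)<1$.

Let $E$ be the event that the algorithm returns $R$ with sample counts at most $\ell w$. It depends only on internal randomness and on the first $\lfloor\ell w_{p,a}\rfloor$ samples of each pair. Also $\mathbb P_\lambda(E)\le\delta$. With $\Phi$ the standard normal distribution function, the Neyman–Pearson lemma gives
$$\mathbb P_\mu(E)\le\Phi\Big(\Phi^{-1}(\delta)+\sqrt{2\ell D_w(\mu,\lambda)}\Big)\to0,$$
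since $\Phi^{-1}(\delta)\sim-\sqrt{2\ell}$. A union bound over $(w,R)$ gives $\mathbb P_\mu(\tau\le T'\ell)\to0$.

**Algorithm.** Let $d=2KN$ and $|v|_u^2=\sum_{x,y}u_{x,y}v_{x,y}^2$. Run trials $k=1,2,\dots$ on fresh samples, with $\ell_k=\ell+k$ and $r=\ell_k^{-1/8}$.

1. Sample every pair $\lceil\sqrt{\ell_k}\rceil$ times, obtaining empirical means $\hat\mu$.
2. Call $(R,w)$ feasible if $\|w\|_b\le\ell_k$ and $D_w(\mu',\lambda)\ge1$ for all vectors $\mu'$ with $\|\mu'-\hat\mu\|_\infty\le r$ and all instances $\lambda\notin R$. Choose a feasible pair of least duration, or end the trial if there is none.
3. Sample each pair $u_{p,a}=\lfloor(1+r)^2\ell_kw_{p,a}\rfloor+1$ more times, obtaining new means $\bar\mu$. Return $R$ if $|\lambda-\bar\mu|_u>\sqrt{2\ell_k}+\sqrt d$ for every instance $\lambda\notin R$.

**Correctness.** The variable $|\bar\mu-\mu|_u$ is the norm of a standard Gaussian vector in $\mathbb R^d$. It exceeds $\sqrt d+t$ with probability at most $e^{-t^2/2}$. The probability of a wrong answer is thus at most $\sum_ke^{-\ell_k}\le\delta$.

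**Sample complexity.** Outside an event of probability $O(\exp(-\ell_k^{1/4}/2))$, we have
$$\|\hat\mu-\mu\|_\infty\le r\qquad\text{and}\qquad|\bar\mu-\mu|_u<r\sqrt{2\ell_k}-\sqrt d.$$
For large $\ell_k$, the first inequality makes a $(1+O(r))$ multiple of an optimal allocation at $\mu$ feasible, so $\|w\|_b\le T+o(1)$. It also gives $|\lambda-\mu|_u\ge(1+r)\sqrt{2\ell_k}$ for all $\lambda\notin R$. By the second inequality, the trial then returns an answer.

Every trial lasts $O(\ell_k^2)$ rounds. Hence the algorithm stops almost surely, and $\mathbb E_\mu[\tau]\le(T+o(1))\ell$. ∎

## B Analysis of Section 4

### B.1 Proof of Lemma 4.1

Take $(p,a)\notin m$, and let $\alpha=(\mu_{p,m(p)}-\mu_{p,a})_+$ and $\alpha'=(\mu_{a,m(a)}-\mu_{a,p})_+$. Raising $\mu_{p,a}$ and $\mu_{a,p}$ by slightly more than these amounts makes the pair blocking. Therefore $w_{p,a}(\alpha^2+\alpha'^2)\ge2$.

So one endpoint $x$ prefers $m(x)$ to the other endpoint by a gap $\Delta$ with $w_{p,a}\Delta^2\ge1$. Put this comparison in the profile, and add weight $4w_{p,a}$ to each of $(p,a)$ and $(x,m(x))$. By (2) the comparison is verified, and it prevents $(p,a)$ from blocking.

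The resulting allocation has $|\kappa_0|\le8|w|$. An agent $x$ receives at most $4w(x)$ on its pairs outside $m$, and at most $4w(x)+4w(m(x))$ on its pair in $m$. ∎

### B.2 Proof of Proposition 4.2

**The digraph.** Fix a matched arm $a$. For players $p\ne m(a)$, abbreviate
$$w_p=w_{p,a},\qquad v_p=\mu_{a,p},\qquad g_p=\mu_{p,a}-\mu_{p,m(p)}\in(-\infty,\infty].$$
The suitors of $a$ are the players $q$ with $g_q>0$. For these, define
$$\psi_q(\theta)=w_q\min\{g_q,(v_q-\theta)_+\}^2,\qquad\Psi=\sum_q\psi_q .$$
Thus $\Psi(\theta)/2$ is a cost at which all suitors valued above $\theta$ can be removed or demoted. The function $\Psi$ is continuous and nonincreasing, and it vanishes for large $\theta$.

Set $t_0=0$ and $t_k=2^k/(4n)$ for $k\ge1$. Then
$$t_J\ge\tfrac14,\qquad t_{k+1}\le2t_k+\tfrac1{2n}.$$
Let $J_a$ be the largest $k\le J$ such that $\Psi$ takes the value $t_k$. Choose $\theta_0>\dots>\theta_{J_a}$ with $\Psi(\theta_k)=t_k$. Create vertices $(a,0),\dots,(a,J_a)$ and two kinds of arcs.

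- *Witness arcs.* Join $(a,k-1)$ to $(a,k)$ by a path. It has one arc $(a,k,q)$, of length $\psi_q(\theta_k)-\psi_q(\theta_{k-1})$, for each suitor $q$ for which this is positive. The path has length $t_k-t_{k-1}$.
- *Exit arcs.* For each matched player $p\ne m(a)$, let $k(p)$ be the largest $k\le J_a$ with $w_p(\theta_k-v_p)_+^2\ge t_k$. Add an arc of length $w_p(g_p)_-^2$ from $(a,k(p))$ to $(m(p),0)$.

Doing this for all matched arms gives a subdivision of a simple digraph on at most $n(J+1)\le n^2$ vertices.

The *route* of $(a,p)$ follows witness arcs from $(a,0)$ to $(a,k(p))$ and then takes the exit arc of $p$. Its length is $t_{k(p)}+w_p(g_p)_-^2$. Every cycle is a concatenation of routes of distinct arms.

**Part 1.** Consider a cycle of length $Z$. If one of its routes has $k(p)=J$, then $Z\ge1/4$.

Otherwise, take each route $(a,p)$ of the cycle and put $k=k(p)$. There is a $\theta$ with
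$$\Psi(\theta)\le t_{k+1}\qquad\text{and}\qquad w_p(\theta-v_p)_+^2\le t_{k+1}.$$
Indeed, if $k<J_a$, take $\theta=\theta_{k+1}$. If $k=J_a<J$, then $\Psi<t_{k+1}$ everywhere, and we take $\theta=v_p$.

Raise $\mu_{p,a}$ by $(g_p)_-$ and $\mu_{a,p}$ by $(\theta-v_p)_+$. For each suitor $q\ne p$, either lower $\mu_{q,a}$ by $g_q$ or lower $\mu_{a,q}$ by $(v_q-\theta)_+$, whichever change is smaller. If we overshoot these changes by arbitrarily small generic amounts, $p$ becomes the favourite suitor of $a$.

No pair of $m$ is altered, and the changes for different arms concern different pairs. We can therefore make them for all routes at once. In the new instance, $m$ is either unstable or, by Lemma 2.2, not optimal. Since $w$ verifies optimality,
$$2\le\sum_{\text{routes}}\Big(w_p(g_p)_-^2+2t_{k(p)+1}\Big)\le4Z+1 .$$

**Comparisons and allocations.** An exit arc of positive length carries the true comparison $m(p)\succ_pa$. Its allocation is $4/g_p^2$ on each of $(p,a)$ and $(p,m(p))$. Exit arcs of length zero carry nothing.

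A witness arc $(a,k,q)$ carries $a\succ_qm(q)$, unless $q$ is unmatched. It also carries $q\succ_ap$ for every $p$ with $k(p)\ge k$. For such $p$ we have $v_q>\theta_k\ge\theta_{k(p)}>v_p$. So these comparisons are true, and
$$\sigma_p:=\frac4{(v_q-v_p)^2}\le\min\Big\{\frac{4w_p}{t_{k(p)}},\ \frac4{(v_q-\theta_k)^2}\Big\}.\tag{3}$$
The allocation of the arc is the sum of three parts:

- (i) $4/g_q^2$ on each of $(q,a)$ and $(q,m(q))$, if $q$ is matched;
- (ii) $\sigma_p$ on $(p,a)$, for each $p$ with $k(p)\ge k$;
- (iii) the largest of these $\sigma_p$ on $(q,a)$, or zero if there is none.

By (2), each $\kappa_e$ verifies the comparisons that $e$ carries.

**Part 2.** Let $P$ be the transitive closure of the comparisons from Lemma 4.1 and those carried by $F$. Then $\mu$ refines $P$, and $\kappa_0+\sum_{e\in F}\kappa_e$ verifies $P$.

In any refinement of $P$, the matching $m$ is stable. Suppose it is not optimal. By Lemma 2.2, some routes $(a,s(a))$ form a cycle of $G$, so one of them contains an arc of $F$. If this is the exit arc, then $s(a)$ is not a suitor of $a$. If it is a witness arc $(a,k,q)$, then $q$ is a suitor whom $a$ prefers to $s(a)$. Both are impossible, so $P$ is valid.

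**Part 3.** Write $\rho=\max_xw(x)$. We bound the contributions to $f$ in turn.

For a matched suitor $q$, the arcs $(a,k,q)$ have total length at most $w_qg_q^2$. Only non-suitors have exit arcs of positive length. So for each $(p,a)\notin m$, part (i) and the exit arcs together contribute at most $4w_{p,a}$ to each of $(p,a)$ and $(p,m(p))$. This has total at most $8|w|$ and loads at most $8\rho$.

The witness arcs of $a$ with $k\le k(p)$ have total length $t_{k(p)}$. By (3), part (ii) contributes at most $4w_{p,a}$ to $(p,a)$. This has total at most $4|w|$ and loads at most $4\rho$.

The total of part (iii) is at most that of part (ii). The arc $(a,k,q)$ has length at most $w_q(v_q-\theta_k)^2$, so by (3) its part (iii) contributes at most $4w_{q,a}$ to $(q,a)$. Summing over $k$ gives loads at most $4J\rho$.

Adding the three bounds proves part 3. ∎

### B.3 Proof of Theorem 4.3

If $f=0$, take all arcs of positive length. Otherwise normalize $\|f\|_1=1$, and write $\gamma=\gamma(h)\ge1$. Call the vertices of the original digraph *hubs*, so that every cycle contains a hub. For a subgraph $H$, define
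$$f_H=\sum_{e\in H}z_e\kappa_e,\qquad M(H)=\|f_H\|_1+\frac{\#\{\text{hubs of }H\}}h .$$
We call $M(H)$ the *mass* of $H$. Note that $M(G)\le2$.

**Accounting.** We build $F$ in steps. Each step adds arcs with total cost vector $\kappa$ and declares an *allowance* $\alpha\in\mathbb R^d_{\ge0}$. Let $y$ be the coordinatewise positive part of the sum of $\kappa-\alpha$ over all earlier steps. Every step will satisfy
$$\langle y,\kappa\rangle\le\langle y,\alpha\rangle.\tag{4}$$
The next value of $\|y\|_2^2$ is then at most $\|y+\kappa-\alpha\|_2^2\le\|y\|_2^2+\|\kappa-\alpha\|_1^2$. At the end, therefore,
$$\sum_{e\in F}\kappa_{e,i}\le\sum_{\text{steps}}\alpha_i+\Big(\sum_{\text{steps}}\|\kappa-\alpha\|_1^2\Big)^{1/2}.\tag{5}$$

We process subgraphs recursively, starting from $G$. A subgraph is *light* if its mass is at most $\gamma^{-2}$, and *heavy* otherwise.

**Light subgraphs.** Give each arc of positive length in $H$ the scalar cost
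$$c_e=\frac{\langle y,\kappa_e\rangle}{\langle y,f_H\rangle}+\frac{\|\kappa_e\|_1}{\|f_H\|_1}.$$
A term with zero denominator has zero numerator and is omitted. Then $\sum_e z_ec_e\le2$.

Replace each subdivision path that lies wholly in $H$ by a single arc of the same length. Give it the cost of the path's cheapest arc of positive length, or $3\gamma$ if there is none. The definition of $\gamma$ now yields a feedback arc set of $H$ that uses only arcs of positive length and has scalar cost at most $2\gamma$.

Add this set to $F$ with allowance $\alpha=2\gamma f_H$. Then (4) holds, and
$$\|\kappa-\alpha\|_1\le4\gamma M(H).\tag{6}$$

**Heavy subgraphs.** Put $L=\lceil\log_2\log_2(2h)\rceil$ and
$$\varepsilon_k=2^{-2^k},\qquad\eta_k=\frac{2^{-k}+2^{k-L}}9,\qquad\beta_k=\frac{3\cdot2^k}{\eta_k}\le27\min\{4^k,2^L\}.$$
Let $r_0=1/3$ and $r_k=r_{k-1}-\eta_k$ for $1\le k\le L$. All these radii are positive.

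Let $M=M(H)$, and maintain a remainder $H'$, initially $H$. While $H'$ contains a hub $v$, perform the following step.

*Choosing a direction.* Let $\operatorname{dist}(u)$ be the distance from $v$ to $u$ in $H'$. At radius $r$, the *covered length* of an arc $e=(u,u')$ is $z_e(r)=\min\{z_e,(r-\operatorname{dist}(u))_+\}$. Define
$$U(r)=\sum_{e\in H'}z_e(r)\kappa_e,\qquad B(r)=\|U(r)\|_1+\frac{\#\{\text{hubs }u\ne v:\operatorname{dist}(u)\le r\}}h,$$
and $A(r)=B(r)+1/h\le M$.

Define the same quantities in the reversed digraph. No cycle is shorter than $1$. So at radius $1/3$, no vertex other than $v$ lies in both balls, and the two covered lengths of an arc sum to at most its length. One direction therefore has $B(1/3)\le M/2$. We use that direction, and describe the step as if it were the forward one.

*Choosing a level.* Let $k\ge1$ be least with $A(r_k)\ge\varepsilon_kM$. Such a $k\le L$ exists because $\varepsilon_LM\le1/h$. For $r\in[r_k,r_{k-1}]$,
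$$B(r)\le\varepsilon_{k-1}M,\qquad\varepsilon_kM\le A(r)\le2\varepsilon_{k-1}M.\tag{7}$$
For $k\ge2$, the upper bounds follow from minimality. For $k=1$, they follow from the choice of direction and from $A\le M$.

*Choosing a radius.* Let
$$F(r)=\{e=(u,u')\in H':\operatorname{dist}(u)\le r<\operatorname{dist}(u)+z_e\}.$$
These arcs have positive length. For all but finitely many $r$, the cost vector of $F(r)$ is the derivative $U'(r)$, and $A'(r)=\|U'(r)\|_1$.

Put $V(r)=\langle y,U(r)+\varepsilon_k^2f_H\rangle$. Both $A$ and $V$ are nondecreasing. Over $[r_k,r_{k-1}]$, the function $\ln A+\ln V$ increases by at most
$$\ln(1/\varepsilon_k)+\ln(1+\varepsilon_k^{-2})\le4\ln(1/\varepsilon_k)<3\cdot2^k.$$
So some nonexceptional $r$ in this interval has $A'(r)\le\beta_kA(r)$ and $V'(r)\le\beta_kV(r)$. If $\langle y,f_H\rangle=0$, then $V\equiv0$ and we apply the argument to $\ln A$ alone.

Add $F(r)$ to $F$ with allowance $\alpha=\beta_k(U(r)+\varepsilon_k^2f_H)$. The bound on $V'$ is (4). The bound on $A'$, together with (7), gives
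$$\|\kappa-\alpha\|_1\le3\beta_kA(r).\tag{8}$$

*Recursing.* Let $X=\{u:\operatorname{dist}(u)\le r\}$. The set $F(r)$ contains every arc leaving $X$. It also contains every arc from $X$ into $v$, since cycles have length at least $1$. A cycle of $H'$ that avoids $F(r)$ therefore lies either in $H'-X$ or in the *child* $H'[X\setminus\{v\}]-F(r)$.

All arcs of the child are fully covered, so its mass is at most $B(r)\le\varepsilon_{k-1}M\le M/2$. Set the child aside for recursive processing, and replace $H'$ by $H'-X$. This lowers the mass of $H'$ by at least $A(r)$. Hence the values $A(r)$ of all steps in $H$ sum to at most $M$. By (7), at most $1/\varepsilon_k$ of these steps have level $k$.

Masses halve along the recursion, so it terminates. Every final remainder has no hub and is acyclic, so $F$ is a feedback arc set.

**The sum of squares.** By (7) and (8), the steps in a heavy subgraph $H$ contribute at most
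$$18\max_k(\beta_k^2\varepsilon_{k-1})\,M(H)^2=O(M(H)^2),$$
where we used $\beta_k\le27\cdot4^k$. The subgraphs at depth $j$ are disjoint and have mass at most $2^{1-j}$, so $\sum_HM(H)^2\le8$.

The light subgraphs are disjoint, so by (6) they contribute at most $16\sum_HM(H)\le32$. The last term of (5) is thus $O(1)$.

**The sum of allowances.** Every allowance is a nonnegative combination of the vectors $z_e\kappa_e$. Fix an arc $e$. We bound its total coefficient.

The heavy subgraphs containing $e$, if any, form a chain $H_0\supset\dots\supset H_j$. For $i<j$, let $k_i$ be the level of the step that created $H_{i+1}$. Then $\gamma^{-2}<M(H_j)\le2\prod_{i<j}\varepsilon_{k_i-1}$, which gives
$$j\le\sum_{i<j}2^{k_i-1}\le g:=\log_2(2\gamma^2).$$
The coefficient of $e$ has three sources.

- Within $H_i$, the arc contributes to $U(r)$ only in the step that removes it from the remainder. The terms $\beta_kU(r)$ therefore give at most $27\sum_{i<j}4^{k_i}+27\cdot2^L\le108g^2+54\log_2(2h)$.
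- The terms $\beta_k\varepsilon_k^2f_H$ give at most $(j+1)\sum_k\beta_k\varepsilon_k=O(g)$.
- At most one light subgraph contains $e$, and it gives $2\gamma$.

We have $g^2=O(\gamma)$, and $\log h=O(\gamma)$ by (1). So the total coefficient is $O(\gamma)$, and (5) proves the theorem. ∎

## C Analysis of Section 5

### C.1 Proof of Theorem 5.1

Fix $0<\gamma'<\gamma(h)$. By perturbing and scaling, we can choose a simple digraph $G_0$ on at most $h$ vertices, with costs $c_e>0$ and lengths $z_e\ge0$, such that:

- every cycle has length at least $1$;
- $\sum_ec_ez_e=1$;
- every feedback arc set costs at least $\gamma'$.

**The digraph.** Replace each arc $e=(u,u')$ by a *ladder* with vertices $(e,t)$ for $0\le t<3\cdot2^k$. Add the following arcs, each labelled with a gap.

- For $0\le s<k$, add all *ladder arcs* $(e,t)\to(e,t+2^s)$, with gap $\sqrt{2^s/c_e}$.
- Add *connectors* from $u$ to each vertex in the first third of the ladder, and from each vertex in the last third to $u'$. Their gaps are distinct numbers in $(0,\eta)$.

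Here $\eta$ is smaller than every ladder gap and satisfies $k\gamma'\eta^2<1$. Pad the result with isolated vertices to obtain a digraph $G$ on $\{1,\dots,n-1\}$. Write $\Delta_{ji}$ for the gap of the arc $(j,i)$.

**The market.** Take agents $p_i$ and $a_i$ for $0\le i<n$, and let $m(p_i)=a_i$. Surplus agents are ranked last by everyone.

- Each arm $a_j$ ranks $p_j$ first. For $j\ne0$, it next ranks $p_0$, with mean $0$. It then ranks the players $p_i$ with $(j,i)\in G$, with means $-\Delta_{ji}$.
- Each player $p_i$ with $i\ne0$ ranks $a_i$ first, with mean $0$. It next ranks the arms $a_j$ with $(j,i)\in G$, with distinct means in $(-\eta,0)$.
- Player $p_0$ ranks $a_0$ below every other $a_j$.

Complete the rankings arbitrarily. Choose the remaining means so that any two means of one agent differ by at least $\Lambda$, unless both were specified numerically above.

The matching $m$ is stable. Every $a_j$ with $j\ne0$ has successor $a_0$, and $a_0$ has no successor. Thus $m$ is optimal.

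**Identification.** Put $4/\Lambda^2$ on every pair. For each vertex $j$ of the ladder of $e$, add $\omega_e=4c_ez_e/2^k$ on $(p_0,a_j)$, and on $(p_i,a_j)$ for each ladder arc $(j,i)$.

In the added part, $p_0$ has load $12$ and every other agent has load at most $4(k+1)/2^k\le4$. The total is at most $12(k+1)\le24b$. So the whole allocation $w$ has duration at most $24+o(1)$ as $\Lambda\to\infty$.

Suppose that $D_w(\mu,\lambda)<1$ and $m^\star_\lambda\ne m$. All comparisons of gap at least $\Lambda$ hold in $\lambda$. So $m$ is stable, $a_0$ has no matched suitor, and $p_0$ is a suitor of each $a_j$ with $j\ne0$. Any other matched suitor of $a_j$ is a player $p_i$ with $(j,i)\in G$. By Lemma 2.2, $G$ has a cycle such that $\lambda$ reverses $p_0\succ_{a_j}p_i$ on each of its arcs $(j,i)$.

By (2), the reversal on a ladder arc of step $2^s$ costs at least $\omega_e\Delta_{ji}^2/4=z_e2^s/2^k$. These costs add, since they concern different agents. The cycle follows a cycle of $G_0$ and advances by at least $2^k$ in each ladder that it visits. Hence $D_w(\mu,\lambda)\ge1$, a contradiction. Thus $T_b^{\rm id}\le24+o(1)$.

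**Certification.** Now suppose that some allocation $w$ verifies a valid profile $P$ and has $\|w\|_b<k\gamma'$. Let
$$F=\{(j,i)\in G:\ w_{p_0,a_j}\Delta_{ji}^2\ge2\}.$$
By the choice of $\eta$, this set contains no connector.

We claim that $F$ is a feedback arc set. Suppose a cycle avoids it. For each arc $(j,i)$ of the cycle, consider two changes: lower $\mu_{a_j,p_0}$ to just below $-\Delta_{ji}$, and raise $\mu_{p_i,a_j}$ to just above $0$.

Each change on its own has $D_w<1$, so it preserves all comparisons of $P$. The changes concern different agents, so making all of them together also preserves $P$. In the resulting instance, $s(a_j)=p_i$ along the cycle. By Lemma 2.2, this contradicts the validity of $P$ and proves the claim.

Let $F_0$ consist of the arcs $e$ of $G_0$ such that $F$ meets every path within the ladder of $e$ from its first third to its last third. Since $F$ contains no connector, $F_0$ is a feedback arc set of $G_0$.

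Fix $e\in F_0$ and $s<k$. The ladder arcs of step $2^s$ form $2^s$ vertex-disjoint paths from the first third to the last. So at least $2^s$ vertices $j$ of this ladder satisfy $w_{p_0,a_j}\ge2c_e/2^s$. For a fixed $j$, the thresholds $2c_e/2^s$ that it meets sum to at most $2w_{p_0,a_j}$. Therefore
$$2\sum_{j\in\text{ladder of }e}w_{p_0,a_j}\ \ge\ \sum_{s<k}2^s\cdot\frac{2c_e}{2^s}=2kc_e.$$
Summing over $F_0$ gives $w(p_0)\ge k\gamma'$, a contradiction.

Hence $T_b^{\rm cert}\ge k\gamma'$. Letting $\Lambda\to\infty$ and then $\gamma'\to\gamma(h)$ completes the proof. ∎

### C.2 Proof of Proposition 5.2

Comparisons made by arms now need no samples. Let $w$ verify that $m$ is the optimal stable matching. The proof of Lemma 4.1 applies, with $\alpha'=0$, to those pairs that the arm does not already reject.

For a matched arm $a$, list the players other than $m(a)$ in the order of $a$, stopping before the first unmatched player. Call them $q_1,\dots,q_r$, and create vertices $(a,0),\dots,(a,r)$. In the notation of Appendix B.2, add two arcs from each $(a,i-1)$:

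- an arc to $(a,i)$, of length $w_{q_i}(g_{q_i})_+^2$;
- an arc to $(m(q_i),0)$, of length $w_{q_i}(g_{q_i})_-^2$.

An arc of positive length carries the true comparison by $q_i$ between $a$ and $m(q_i)$. Its allocation is $4/g_{q_i}^2$ on each of the two pairs involved. There are at most $n^2$ vertices.

Take a cycle of length $Z$. Moving the means $\mu_{q_i,a}$ along it creates a successor cycle at a cost arbitrarily close to $Z/2$, so $Z\ge2$. As in Appendix B.2, a feedback arc set of arcs of positive length gives a valid profile.

Parts (ii) and (iii) of the allocations are now absent, so $|f|\le8|w|$ and $\max_xf(x)\le8\max_xw(x)$. Inequality (9) below then bounds the price by $O(b+\gamma(n^2))$. ∎

## D Proof of Theorem 3.3

**Upper bound.** Let $w$ verify the optimal stable matching, put $T=\|w\|_b$, and take the digraph of Proposition 4.2. Apply Theorem 4.3 with $h=n^2$ and lengths $4z_e$. Use one coordinate for each load $\kappa_e(x)$ and one more for the total $|\kappa_e|$.

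The fractional cost vector has $\ell_1$ norm $12|f|$. So the allocation $u=\sum_{e\in F}\kappa_e$ satisfies
$$u(x)=O\big(\gamma(n^2)f(x)+|f|\big)\ \text{ for all }x,\qquad|u|=O\big(\gamma(n^2)|f|\big).\tag{9}$$
By Proposition 4.2, we have $|f|\le16bT$ and $f(x)\le\min\{16b,\,12+4J\}\,T$. The allocation $\kappa_0+u$ verifies a valid profile, and
$$\|\kappa_0+u\|_b=O\big(b+\min\{b,\log n\}\,\gamma(n^2)\big)\,T.$$
Taking the infimum over $w$ proves the upper bound. For $b=n$, it is $O(n)$ by (1).

**Lower bound.** Example 1 gives $\Pi_b\ge b$. This proves $\Pi_n\ge n$, and it covers $n<512$ after adjusting $c$. For $n\ge512$, apply Theorem 5.1 with
$$h=\lfloor n^{1/3}\rfloor,\qquad k=\min\big\{b,\ \lfloor\tfrac13\log_2n\rfloor-2\big\}.$$
Its hypothesis holds because $k\ge1$, $3\cdot2^kh^2\le3n/4$ and $1+h\le n/4$. Averaging the two lower bounds completes the proof. ∎
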